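# The Least Volume of a Robust Region under Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing certifies an $\ell_2$-ball whose volume decays like $d^{-d/2}$ in the input dimension $d$. This decay motivated Pfrommer, Anderson and Sojoudi to smooth in a projected space. We ask whether it is a property of the smoothed classifier or only of its certificate: given the confidence at one input, how small can the volume of the true robust region be? We find the exact minimum for every dimension and every confidence. The unique worst base classifier is a ball, whereas the worst one for the radius is a half-space. Every robust region contains a convex set of at least the minimal volume, which is $d^{-d/4}e^{O(d)}$. The bound needs no additional samples, and it raises the reported volume guarantees of vanilla smoothing on CIFAR-10 and SVHN by about 2100 orders of magnitude. We extend it to projected smoothing inside the input cube. Finally, we show that locating this volume is much harder than certifying it, and we determine how much of it can be exhibited with a given number of queries.

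## 1 Introduction

Randomized smoothing turns an arbitrary classifier into a provably robust one by averaging its output over Gaussian noise (Lecuyer et al., 2019; Cohen et al., 2019). If the averaged score of a class at an input $x\in\mathbb R^d$ is at least $a>1/2$, then the prediction is constant on the open ball of radius $R=\sigma\Phi^{-1}(a)$ around $x$, where $\sigma$ is the noise level. A half-space classifier shows that this radius cannot be increased.

Certificates of different shapes are commonly compared by volume (Eiras et al., 2021). By that standard the ball fares poorly, since its volume is $d^{-d/2}e^{O(d)}$. Pfrommer et al. (2023) respond by projecting onto $p<d$ principal components before smoothing. Their certified region is a cylinder, and the factorial decay of their volume bound involves only $p$.

However, the example that makes the radius tight says nothing about volume, because the robust region of a half-space classifier has infinite volume. The certified ball is the *intersection* of the robust regions of all classifiers with confidence $a$, and an intersection may be far smaller than each of the sets that form it. This suggests a question that we have not seen posed. *Which classifier with confidence $a$ has the robust region of least volume, and what is that volume?*

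### 1.1 Contributions

1. We prove that the indicator of a ball centered at $x$ is the unique minimizer, in every dimension and at every confidence. Moreover, every robust region contains a convex set of at least the minimal volume (Theorem 3). The minimal volume radius is asymptotic to $(2d)^{1/4}\sqrt{\sigma R}$.
2. We carry the bound over to projected smoothing inside the cube of feasible inputs. This improves the rate $p^{-p/2}$ of Pfrommer et al. (2023) to $p^{-p/4}$ (Corollary 2).
3. We show that, with a superpolynomial number $N$ of queries, the best volume radius that can be guaranteed for an *explicit* certified set is asymptotic to $\min\{\sigma\sqrt{2\log N},\,(2d)^{1/4}\sqrt{\sigma R}\}$. The upper bound also holds for polynomial $N$ (Theorem 4).

### 1.2 Related works

**Enlarging smoothing certificates.** Eiras et al. (2021) and Pfrommer et al. (2023) gain volume by changing the classifier. Other works keep the classifier and measure more about it, such as its gradient (Mohapatra et al., 2020) or its response to further noise distributions (Ettedgui et al., 2022; Li et al., 2022). Their certificates lie in the intersection of the robust regions of all classifiers consistent with the measurements. Li et al. (2022) reach radii of order $\sqrt d$ under a concentration assumption on the base classifier. Our volume bound uses only the confidence and makes no assumption on the base classifier. Balls have appeared as worst cases in a different problem, where the noise level varies with the input (Súkeník et al., 2021).

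**Optimality of the chi-square test.** A base classifier can be read as a test of a Gaussian mean, and its robust region as the set of alternatives where the test has low power. The ball is then the chi-square test. This test maximizes the average power over spheres (Wald, 1943) and, among locally unbiased tests, the Gaussian curvature of the power function at the null (Isaacson, 1951). The scale $d^{1/4}$ is the classical detection boundary (Ingster & Suslina, 2003). Closest to our work, Kock & Preinerstorfer (2022) show that the alternatives at which a test improves on the chi-square test are asymptotically negligible in relative volume. The leading asymptotics of the minimal volume radius can be extracted from these ideas, and we do not claim that scale as new. Theorem 3 is an exact inequality in each dimension, with its equality case, and it can be viewed as a global form of Isaacson's local result.

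**Analytic tools.** Our reduction to convex sets is a form of the complete class theorem of Birnbaum (1955) and Matthes & Truax (1967). The strategy of combining a pointwise Laplacian bound with isoperimetry comes from Talenti (1976) and Nicola & Tilli (2022). The new ingredient is a pointwise bound, in the spirit of Li & Yau (1986), that smoothed balls attain at every point.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $B_n(s)$ for the open centered ball of radius $s$ in $\mathbb R^n$, and $\omega_n$ for the volume of $B_n(1)$. The volume radius of $S\subseteq\mathbb R^n$ is $\operatorname{vrad}(S)=(\operatorname{vol}_n(S)/\omega_n)^{1/n}$. The input cube is $C^d=[-1/2,1/2]^d$. The vector $G$ is standard Gaussian in $\mathbb R^n$, and $\Phi$ is the standard normal distribution function. The noncentral chi-square distribution function is
$$H_n(s,\lambda)=\mathbb P(\|G+\mu\|^2\le s),\qquad \|\mu\|^2=\lambda,$$
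and $h_n(s,\lambda)$ is its density. Finally, $Z_n(u)$ is the average of $e^{u\theta_1}$ over unit vectors $\theta\in\mathbb R^n$.

## 2 Classifiers and robust regions

**Vanilla randomized smoothing.** Fix a class, and let the measurable function $f\colon\mathbb R^n\to[0,1]$ be the score that the base classifier assigns to it. Hard classifiers are included. The smoothed score is $F(x)=\mathbb E f(x+\sigma G)$, and we call $F(x)$ the confidence at $x$. The *robust region* at level $b$ is
$$\Omega_b=\{\delta\in\mathbb R^n: F(x+\delta)>b\}.$$
The smoothed classifier predicts the fixed class throughout $x+\Omega_{1/2}$. With two classes this set is exactly the decision region, up to ties. For vanilla smoothing, $n=d$.

**Projected randomized smoothing.** Let $U\in\mathbb R^{d\times p}$ satisfy $U^\top U=I_p$. The architecture of Pfrommer et al. (2023) has smoothed score $F(U^\top x)$, where $F$ is as above with $n=p$. Vanilla smoothing is the case $p=d$ and $U=I_d$.

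**The ball classifier.** Throughout, $0<b<a<1$. Define the positive numbers $\rho=\rho_n(a)$ and $r=r_n(a,b)$ by
$$H_n(\rho^2,0)=a,\qquad H_n(\rho^2,r^2)=b. \tag{1}$$
The *ball classifier* is the indicator of $x+B_n(\sigma\rho)$. It has confidence $a$ at $x$, and its robust region is $\Omega_b=B_n(\sigma r)$.

## 3 Volume certificates

Section 3.1 reduces the problem to convex regions, and Section 3.2 solves it. Section 3.3 accounts for the input cube, and Section 3.4 describes the growth of the bounds with the dimension. Section 3.5 determines the cost of making the region explicit. The proofs are collected in Appendix A.

### 3.1 Reducing to convex regions

A robust region need not be convex, or even connected. Nevertheless, it always contains a convex robust region of another classifier with the same confidence.

**Proposition 1** (after Birnbaum, 1955). *If $F(x)>0$, then there is a measurable $f_0\colon\mathbb R^n\to[0,1]$ whose smoothed score $F_0$ is log-concave and satisfies $F_0\le F$ and $F_0(x)=F(x)$.*

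### 3.2 Minimizing the robust region volume

We measure a region by how long Brownian motion takes to leave it. Let $W$ be a standard Brownian motion started at $0$. For an open set $D\ni0$ with exit time $\tau_D$, put
$$\mathcal E(D)=\mathbb E\,e^{-\rho^2\tau_D/2}.$$
Since $e^{-\rho^2u/2}Z_n(\rho\|W_u\|)$ is a martingale, $\mathcal E(B_n(s))=1/Z_n(\rho s)$. The link to volume is the following classical result (Brascamp et al., 1974; Aizenman & Simon, 1982).

**Theorem 1.** *Let $D\ni0$ be open with $s=\operatorname{vrad}(D)<\infty$. Then $\mathbb P(\tau_D>u)\le\mathbb P(\tau_{B_n(s)}>u)$ for all $u>0$. In particular, $\mathcal E(D)\ge1/Z_n(\rho s)$.*

To bound $\mathcal E$ from above, we compare an arbitrary smoothed score with a smoothed ball at points where their values agree. Define
$$Q_s(y)=H_n(s,\|y\|^2),\qquad k(s,\lambda)=H_n(s,\lambda)-H_{n+2}(s,\lambda)>0.$$
Thus $Q_s$ is the smoothed indicator of $B_n(\sqrt s)$ when $\sigma=1$.

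**Proposition 2.** *Let $\sigma=1$, and suppose that $F(z)=Q_s(y)$ for some $y,z\in\mathbb R^n$ and $s>0$. With $k=k(s,\|y\|^2)$,*
$$\Delta F(z)-\frac{\|\nabla F(z)\|^2}{k}\;\ge\;\Delta Q_s(y)-\frac{\|\nabla Q_s(y)\|^2}{k}. \tag{2}$$
*If equality holds, then $f$ is almost everywhere the indicator of a ball.*

A suitable change of variable removes the gradient term from (2) and leaves a linear differential inequality. That inequality yields the following bound.

**Theorem 2.** *Let $\sigma=1$ and $F(x)\ge a$. Then $\mathcal E(\Omega_b)\le1/Z_n(\rho r)$. Equality holds only if $f$ is almost everywhere the ball classifier.*

Combining these results gives our main theorem.

**Theorem 3.** *Let $n\ge1$, $\sigma>0$ and $0<b<a<1$. If $F(x)\ge a$, then $\Omega_b$ contains an open convex set $K\ni0$ such that*
$$\operatorname{vol}_n(\Omega_b)\;\ge\;\operatorname{vol}_n(K)\;\ge\;\omega_n\big(\sigma\,r_n(a,b)\big)^n. \tag{3}$$
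*The two outer terms are equal if and only if $f$ is almost everywhere the ball classifier.*

The minimizer does not depend on $b$. In statistical terms, among all tests of level $1-a$ for a Gaussian mean, the chi-square test uniquely minimizes the volume of the set where the power is below $1-b$, simultaneously for all $b<a$.

### 3.3 Restricting to the input cube

The set $K$ may be long and thin, so (3) alone does not control its intersection with $C^d$. Theorem 2 gives more information, because
$$\mathcal E(D\cap D')\le\mathcal E(D)+\mathcal E(D').$$
This lets us symmetrize and truncate $K$ at little cost.

**Corollary 1.** *Let $F(x)\ge a>b\ge1/2$ and $0<\ell\le r_n(a,b)$. Then $\Omega_b\cap B_n(\sigma\ell)$ contains an open, convex, origin-symmetric set $K_\ell$ with $\operatorname{vrad}(K_\ell)\ge\sigma(\ell-4/\ell)$.*

Following Pfrommer et al. (2023), we describe the position of an input by
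$$t=\min\{\|x'\|_\infty:U^\top x'=U^\top x\}.$$

**Corollary 2.** *Let $1\le p\le d$ and $x\in C^d$. Suppose that $t<1/2$, that $F(U^\top x)\ge a>1/2$, and that $r=r_p(a,1/2)>2$. Then the projected smoothed classifier is constant on a convex subset of $C^d$ that contains $x$ and has volume at least*
$$\omega_p\,\big(\sigma(r-4/r)\big)^p\,(1-2t)^{d-p}\exp\!\left(-\frac{\pi\sigma^2r^2}{(1-2t)^2}\right). \tag{4}$$

For comparison, the bound of Pfrommer et al. (2023, Theorem 2) is $\omega_pR^p(1-2R-2t)^{d-p}$, for a certified radius $R\le 1/2-t$.

To use (3) or (4), take for $a$ the lower confidence bound that the procedure CERTIFY of Cohen et al. (2019) already computes, and solve the two scalar equations (1). The failure probability is unchanged.

### 3.4 Asymptotic behavior of the minimum

**Proposition 3.** *For $a>1/2$ and all $n$, we have $r_n(a,1/2)^2\ge\rho_n(a)^2-n$. For fixed $0<b<a<1$,*
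$$\lim_{n\to\infty}\frac{r_n(a,b)^2}{\sqrt{2n}}=\Phi^{-1}(a)-\Phi^{-1}(b).$$

Fix $a>1/2$ and $\sigma$. The least volume radius of $\Omega_{1/2}$ is then asymptotic to $(2n)^{1/4}\sqrt{\sigma R}$, and the least volume is $n^{-n/4}e^{O(n)}$. Half of the exponent in the familiar rate $n^{-n/2}$ therefore belongs to the certificate, and the other half is unavoidable.

If $t$ stays bounded away from $1/2$, then (4) equals $\omega_p(\sigma r)^p(1-2t)^{d-p}e^{-O(\sqrt p)}$. For vanilla smoothing, the least volume inside the cube is thus determined up to a factor $e^{O(\sqrt d)}$. Some condition on $t$ is necessary: at a vertex of the cube, a half-space classifier leaves a robust volume of at most $(R\sqrt d)^d/d!=d^{-d/2}e^{O(d)}$.

### 3.5 Query complexity and limitations

Theorem 3 certifies the size of $K$ but not its location, which depends on $f$. The next result shows that this limitation is inherent.

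**Definition 1.** An *$N$-query certifier with error $\alpha$* is a randomized, possibly adaptive algorithm that evaluates $f$ at no more than $N$ points and outputs a compact set $S$, such that $\mathbb P(S\subseteq\Omega_{1/2})\ge1-\alpha$ for every $f$.

**Theorem 4.** *Fix $a\in(1/2,1)$ and $\alpha\in(0,1/5)$. Let $n,N\to\infty$, and put $\ell_*=\sigma\min\{\sqrt{2\log N},\,r_n(a,1/2)\}$.*

1. *On the ball classifier, every $N$-query certifier with error $\alpha$ has $\operatorname{vrad}(S)\le(1+o(1))\ell_*$ with probability at least $1-5\alpha$.*
2. *If $\log N/\log n\to\infty$, then there is such a certifier that has $\operatorname{vrad}(S)\ge(1-o(1))\ell_*$ with probability at least $1-\alpha$ whenever $F(x)\ge a$.*

Exhibiting the full volume radius therefore takes $\exp\big((1+o(1))\Phi^{-1}(a)\sqrt{n/2}\big)$ queries in the worst case. With polynomially many queries, the volume guaranteed for an explicit set remains $n^{-(1/2-o(1))n}$. This identifies a real advantage of projection: its invariant directions are known without any queries.

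## 4 Numerical comparison

We train no models. Instead, we evaluate (3) on the median volumes reported by Pfrommer et al. (2023, Table 1). Here $d=3072$, and we take $\sigma=0.15$, the noise level that they report for training. Chi-square quantiles are computed with the Cornish–Fisher expansion, so the figures below are approximate.

Their medians for vanilla smoothing correspond to $R=0.505$ on CIFAR-10 and $R=0.543$ on SVHN. At the same confidences, Proposition 3 gives volume radii of $2.47$ and $2.56$.

| Median $\log_{10}$ volume | CIFAR-10 | SVHN |
|---|---|---|
| Vanilla smoothing, $\ell_2$-ball (reported) | $-4377$ | $-4280$ |
| ANCER (reported) | $-3881$ | $-4031$ |
| Projected smoothing (reported) | $-3175$ | $-1578$ |
| Vanilla smoothing, Theorem 3 | $-2260$ | $-2210$ |

The first and last rows concern the same classifier and the same samples. Neither is clipped to the cube, whereas the third row is, and only the last row refers to a set that is not explicit. The table should therefore not be read as a ranking of classifiers. It shows that the slack in a volume certificate can exceed the reported gap between methods.

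For projected smoothing, take $p=450$ together with the values $R=0.5$ and $t=0.4$ that Pfrommer et al. (2023) describe as typical. Their optimized bound is about $10^{-3160}$, while (4) gives about $10^{-2158}$. Our treatment of the cube, applied to the usual ball, would give about $10^{-2298}$. The remaining 140 orders of magnitude come from Corollary 1.

## 5 Conclusion

Under Gaussian smoothing, radius and volume have different worst cases: a half-space minimizes the first and a ball minimizes the second. The confidence at one input certifies a convex robust region of volume $d^{-d/4}e^{O(d)}$, although in the worst case no polynomial number of queries can exhibit a set that large. It would be interesting to find the minimizers for non-Gaussian noise, and the exact minimum inside the cube.

## A Supplementary material for Section 3 (Volume certificates)

By translation and scaling we assume $x=0$ and $\sigma=1$, except in the proof of Corollary 2. Write $L_\delta(y)=e^{\langle\delta,y\rangle-\|\delta\|^2/2}$. The function $F$ is smooth, and
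$$F(\delta)=\mathbb E[f(G)L_\delta(G)],\quad \nabla F(z)=\mathbb E[f(z+G)G],\quad \Delta F(z)=\mathbb E[f(z+G)(\|G\|^2-n)].$$

We use the standard expansions
$$H_n(s,\lambda)=\sum_{j\ge0}e^{-\lambda/2}\frac{(\lambda/2)^j}{j!}H_{n+2j}(s,0),\qquad Z_n(u)=\sum_{j\ge0}\frac{\Gamma(n/2)\,(u^2/4)^j}{j!\,\Gamma(n/2+j)},$$
and the central identities $H_m(s,0)-H_{m+2}(s,0)=2h_{m+2}(s,0)=\frac{2s}{m}h_m(s,0)$. Term by term, they give
$$h_n(s,\lambda)=h_n(s,0)\,e^{-\lambda/2}Z_n(\sqrt{\lambda s}),\qquad Z_n'(u)=\frac un Z_{n+2}(u), \tag{5}$$
$$k(s,\lambda)=2h_{n+2}(s,\lambda)=-2\,\partial_\lambda H_n(s,\lambda). \tag{6}$$
In particular,
$$\nabla Q_s(y)=-k(s,\|y\|^2)\,y,\qquad \Delta Q_s(0)=-n\,k(s,0)=-2s\,h_n(s,0). \tag{7}$$

### A.1 Proof of Proposition 1

Let $x_1,x_2,\dots$ be dense in $\mathbb R^n\setminus\{0\}$. For each $m$, maximize $\mathbb E\psi(G)$ over measurable $\psi\colon\mathbb R^n\to[0,1]$ subject to
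$$\mathbb E[\psi(G)L_{x_j}(G)]\le F(x_j),\qquad j\le m.$$
A maximizer $\psi_m$ exists by weak-* compactness. Since $f$ is feasible, $\mathbb E\psi_m(G)\ge F(0)$.

The function $F$ is positive everywhere, so $\psi=0$ is strictly feasible. Hence there are multipliers $\lambda_j\ge0$ such that $\psi_m$ maximizes
$$\mathbb E\Big[\psi(G)\Big(1-\sum_{j\le m}\lambda_jL_{x_j}(G)\Big)\Big]$$
over all $\psi\colon\mathbb R^n\to[0,1]$. The function $1-\sum_j\lambda_jL_{x_j}$ is concave, real-analytic and not identically zero. Its zero set is therefore null, and $\psi_m$ is almost everywhere the indicator of the convex set where it is positive. By Prékopa's theorem, the smoothing of $\psi_m$ is log-concave.

Let $f_0$ be a weak-* subsequential limit of $(\psi_m)$. Along the subsequence, the smoothed scores converge pointwise to $F_0$. Thus $F_0$ is log-concave, $F_0(0)\ge F(0)$, and $F_0(x_j)\le F(x_j)$ for all $j$. By continuity, $F_0\le F$ everywhere. ∎

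### A.2 Proof of Proposition 2

Let $v=F(z)\in(0,1)$. For $c\ge0$, define $s(c)$ by $H_n(s(c),c^2)=v$, and put
$$\kappa(c)=k(s(c),c^2)=v-H_{n+2}(s(c),c^2).$$
Both functions are continuous. At $c_0=\|y\|$ we have $s(c_0)=s$ and $\kappa(c_0)=k$.

*Step 1: $\kappa$ is nonincreasing.* Let $0<c<c'$. Let $Y$ be the sum of a Poisson number, with mean $(c'^2-c^2)/2$, of independent $\chi^2_2$ variables. Adding an independent copy of $Y$ to a chi-square variable with noncentrality $c^2$ changes the noncentrality to $c'^2$ and preserves the degrees of freedom. Hence $\phi(u)=\mathbb P(u+Y\le s(c'))$ satisfies
$$\int_0^\infty\phi(u)\,h_m(u,c^2)\,du=H_m(s(c'),c'^2),\qquad m\in\{n,n+2\}.$$
By (5),
$$\Lambda(u):=\frac{h_{n+2}(u,c^2)}{h_n(u,c^2)}=\frac{wZ_n'(w)}{c^2Z_n(w)},\qquad w=c\sqrt u.$$
This ratio is nondecreasing, because a power series with nonnegative coefficients is log-convex as a function of $\log w$. Consequently,
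$$\big(\phi(u)-\mathbf 1\{u\le s(c)\}\big)\big(\Lambda(u)-\Lambda(s(c))\big)\ge0.$$
Integrate against $h_n(u,c^2)$. The terms containing $\Lambda(s(c))$ cancel, since $\phi$ and the indicator both integrate to $v$. What remains is
$$H_{n+2}(s(c'),c'^2)\ge H_{n+2}(s(c),c^2),$$
which says that $\kappa(c')\le\kappa(c)$. The case $c=0$ follows by continuity.

*Step 2: a family of linear problems.* Choose a unit vector $e$ with $\nabla F(z)=\|\nabla F(z)\|e$. For $\psi\colon\mathbb R^n\to[0,1]$ with $\mathbb E\psi(G)=v$, set
$$J_c(\psi)=\mathbb E\big[\psi(G)\big(\|G\|^2-n-2c\langle G,e\rangle\big)\big].$$
The weight differs from $\|G-ce\|^2$ by a constant. By the Neyman–Pearson lemma, the almost everywhere unique minimizer of $J_c$ is
$$\psi_c=\mathbf 1\{\|\cdot-ce\|^2\le s(c)\}.$$
By (7), $\mathbb E[\psi_c(G)\langle G,e\rangle]=c\kappa(c)$. The minimum value is therefore
$$m(c)=\Delta Q_{s(c)}(-ce)-2c^2\kappa(c).$$
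For all $c,c'\ge0$,
$$m(c')\le J_{c'}(\psi_c)=m(c)-2(c'-c)\,c\kappa(c).$$
Exchanging $c$ and $c'$ and using the continuity of $\kappa$ gives $m'(c)=-2c\kappa(c)$.

*Step 3: conclusion.* The function $m(c)+kc^2$ has derivative $2c(\kappa(c_0)-\kappa(c))$. By Step 1, it is minimized at $c_0$. For $c=\|\nabla F(z)\|/k$ we obtain
$$\Delta F(z)-\frac{\|\nabla F(z)\|^2}{k}=J_c\big(f(z+\cdot)\big)+kc^2\ \ge\ m(c)+kc^2\ \ge\ m(c_0)+kc_0^2.$$
The last expression is $\Delta Q_s(y)-kc_0^2$, which by (7) is the right side of (2). Equality forces $f(z+\cdot)=\psi_c$ almost everywhere. ∎

### A.3 Proof of Theorem 2

If $f=1$ almost everywhere, then $\mathcal E(\Omega_b)=0$. We may therefore assume that $0<F<1$.

*Step 1: the change of variable.* Every $v\in(0,a]$ can be written uniquely as $H_n(\rho^2,\lambda)$ with $\lambda\ge0$. Every $v\in[a,1)$ can be written uniquely as $H_n(s,0)$ with $s\ge\rho^2$. This assigns a pair $(s,\lambda)$ to each $v\in(0,1)$, continuously in $v$. Write $k(v)=k(s,\lambda)$, and define
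$$\Psi(v)=\begin{cases}Z_n(\rho\sqrt\lambda),& v\le a,\\[2pt] 1-\dfrac{\rho^2}{2}\displaystyle\int_{\rho^2}^{s}e^{(\rho^2-u)/2}\,\frac{du}{u},& v\ge a.\end{cases}$$
Then $\Psi(a)=1$ and $\Psi(b)=Z_n(\rho r)$. Bounding $\rho^2/u$ by $1$ in the integral shows that
$$\Psi(v)>e^{(\rho^2-s)/2}\qquad\text{for } v>a. \tag{8}$$
In particular, $\Psi$ is positive.

On the first branch, (5) and (6) give
$$\frac{dv}{d\lambda}=-\frac{k(v)}2=-\frac{\rho^2}{n}h_n(\rho^2,0)\,e^{-\lambda/2}Z_{n+2}(\rho\sqrt\lambda),\qquad \frac{d\Psi}{d\lambda}=\frac{\rho^2}{2n}Z_{n+2}(\rho\sqrt\lambda).$$
On the second branch,
$$\frac{dv}{ds}=\frac{n\,k(v)}{2s}=h_n(\rho^2,0)\Big(\frac{s}{\rho^2}\Big)^{n/2-1}e^{(\rho^2-s)/2},\qquad \frac{d\Psi}{ds}=-\frac{\rho^2}{2s}e^{(\rho^2-s)/2}.$$
On both branches it follows that
$$\Psi'(v)=-\frac{e^{\lambda/2}(\rho^2/s)^{n/2}}{2h_n(\rho^2,0)}<0,\qquad \Psi''(v)=-\frac{\Psi'(v)}{k(v)}. \tag{9}$$
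The one-sided values agree at $v=a$, so $\Psi$ is $C^2$ on $(0,1)$.

*Step 2: a linear inequality.* Let $w=\Psi\circ F$ and $q=\rho^2w-\Delta w$. We claim that $q\ge0$, with $q>0$ wherever $F>a$. By (9),
$$\Delta w=\Psi'(F)\left(\Delta F-\frac{\|\nabla F\|^2}{k(F)}\right),$$
and the same identity holds with $Q_{\rho^2}$ in place of $F$.

If $F(z)\le a$, choose $y$ with $F(z)=Q_{\rho^2}(y)$. The function $\Psi\circ Q_{\rho^2}=Z_n(\rho\|\cdot\|)$ is an average of the functions $e^{\rho\langle\theta,\cdot\rangle}$ with $\|\theta\|=1$, so its Laplacian is $\rho^2$ times itself. Since $\Psi'<0$, Proposition 2 gives
$$\Delta w(z)\le\Delta(\Psi\circ Q_{\rho^2})(y)=\rho^2w(z).$$
If $F(z)>a$, write $F(z)=Q_s(0)$. Proposition 2, together with (7), (9) and (8), gives
$$\Delta w(z)\le-2s\,h_n(s,0)\,\Psi'(F(z))=\rho^2e^{(\rho^2-s)/2}<\rho^2w(z).$$
This proves the claim.

*Step 3: optional stopping.* Let $\tau=\tau_{\Omega_b}$ and $\tau_j=\min\{\tau,j,\tau_{B_n(j)}\}$. By Itô's formula,
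$$\mathbb E\big[e^{-\rho^2\tau_j/2}w(W_{\tau_j})\big]+\frac12\,\mathbb E\int_0^{\tau_j}e^{-\rho^2u/2}q(W_u)\,du=w(0).$$
On the event $\{\tau<\infty\}$ we have $F(W_\tau)=b$. Since $w>0$ and $q\ge0$, Fatou's lemma yields
$$Z_n(\rho r)\,\mathcal E(\Omega_b)+\frac12\,\mathbb E\int_0^{\tau}e^{-\rho^2u/2}q(W_u)\,du\ \le\ w(0)\ \le\ 1.$$
This is the stated inequality.

Suppose that equality holds. Then $F(0)=a$, and the continuous function $q$ vanishes near $0$. By Step 2, $F\le a$ near $0$, and equality holds in (2) at $z=0$. Hence $f$ is almost everywhere the indicator of a ball. By (7), the smoothed indicator of a ball has a local maximum only at its center, so the center is $0$. The condition $F(0)=a$ forces the radius to be $\rho$. ∎

### A.4 Proof of Theorem 3

Take $f_0$ from Proposition 1 and let $K=\{F_0>b\}$. This set is open and convex, contains $0$, and lies in $\Omega_b$. Theorem 2, applied to $f_0$, gives
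$$\mathcal E(K)\le1/Z_n(\rho r). \tag{10}$$
If $K$ has infinite volume, then (3) is immediate. Otherwise Theorem 1 gives $Z_n(\rho\operatorname{vrad}(K))\ge Z_n(\rho r)$. Since $Z_n$ is strictly increasing on $[0,\infty)$, we obtain $\operatorname{vrad}(K)\ge r$.

If $\operatorname{vrad}(\Omega_b)=r$, then Theorem 1 gives $\mathcal E(\Omega_b)\ge1/Z_n(\rho r)$. Equality then holds in Theorem 2, so $f$ is the ball classifier. The converse follows from (1). ∎

### A.5 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* With $K$ as in Section A.4, let $K_\ell=K\cap(-K)\cap B_n(\ell)$ and $s=\operatorname{vrad}(K_\ell)\le\ell$. The bound is trivial if $\ell\le2$, so assume that $\ell>2$.

The exit time of an intersection is the minimum of the exit times, and $\mathcal E(-K)=\mathcal E(K)$. Thus (10) gives $\mathcal E(K_\ell)\le3/Z_n(\rho\ell)$. The function $\log Z_n$ is convex and vanishes at $0$. Together with Theorem 1, this gives
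$$\log Z_n(\rho\ell)-\log3\ \le\ \log Z_n(\rho s)\ \le\ \frac s\ell\log Z_n(\rho\ell).$$
Integrating the density in (5) over $[0,\rho^2]$ shows that
$$\tfrac12\le b\le H_n(\rho^2,\ell^2)\le e^{-\ell^2/2}Z_n(\rho\ell).$$
Therefore
$$\frac s\ell\ \ge\ 1-\frac{\log3}{\ell^2/2-\log2}\ \ge\ 1-\frac4{\ell^2}.\qquad∎$$

*Proof of Corollary 2.* We use the comparison on which the theorem of Vaaler (1979) rests, a consequence of Kanter (1977). It states that, for every origin-symmetric convex $S\subseteq\mathbb R^d$ and every $\eta>0$,
$$\operatorname{vol}_d(\eta C^d\cap S)\ge\int_Se^{-\pi\|\delta\|^2/\eta^2}\,d\delta.$$

Take $K_r\subseteq\mathbb R^p$ from Corollary 1 with $b=1/2$ and $\ell=r$, and let $S=\{\delta:U^\top\delta\in K_r\}$. The prediction is constant on the convex set $C^d\cap(x+S)$, which contains $x$. Let $x^*$ attain the minimum defining $t$, and put $\eta=1-2t$. Then $x+S=x^*+S$ and $x^*+\eta C^d\subseteq C^d$. Hence
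$$\operatorname{vol}_d\big(C^d\cap(x+S)\big)\ge\int_Se^{-\pi\|\delta\|^2/\eta^2}d\delta=\eta^{d-p}\int_{K_r}e^{-\pi\|u\|^2/\eta^2}du.$$
Since $K_r\subseteq B_p(\sigma r)$ and $\operatorname{vrad}(K_r)\ge\sigma(r-4/r)$, this is at least (4). ∎

### A.6 Proof of Proposition 3

The median of a convex function of a Gaussian vector is at most its mean (Kwapień, 1994). If $\|\mu\|=r_n(a,1/2)$, then $\|G+\mu\|^2$ has median $\rho^2$ and mean $n+\|\mu\|^2$. This proves the first claim.

By the central limit theorem, $(\rho^2-n)/\sqrt{2n}\to\Phi^{-1}(a)$. If $\|\mu\|^2=c\sqrt{2n}$ with $c$ fixed, then $\langle G,\mu\rangle/\sqrt n\to0$ in probability. Hence
$$H_n(\rho^2,c\sqrt{2n})\to\Phi(\Phi^{-1}(a)-c).$$
The second claim follows because $H_n$ is decreasing in $\lambda$. ∎

### A.7 Proof of Theorem 4

*Part 1.* Write $r=r_n(a,1/2)$. Let $\theta$ be uniform on the unit sphere and independent of the certifier. Put
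$$\beta=\rho\sqrt{\frac{2\log(N/\alpha)}{n}},\qquad f_\theta(y)=\mathbf 1\{\|y\|<\rho,\ \langle y,\theta\rangle\le\beta\}.$$
The smoothed score of $f_\theta$ at $\delta$ is at most $\Phi(\beta-\langle\delta,\theta\rangle)$. Its robust region at level $1/2$ therefore lies in $\{\delta:\langle\delta,\theta\rangle<\beta\}$.

For fixed $y$ with $\|y\|<\rho$, the spherical cap bound gives
$$\mathbb P(\langle y,\theta\rangle>\beta)\le e^{-n\beta^2/(2\rho^2)}=\alpha/N.$$
Run the certifier on the ball classifier and on $f_\theta$ with the same internal randomness. The queries of the first run are independent of $\theta$, so the two runs coincide with probability at least $1-\alpha$.

Let $S$ be the output of the first run with the origin adjoined, and let $M_S(\theta)=\max_{\delta\in S}\langle\delta,\theta\rangle$. The guarantee for $f_\theta$ implies that $\mathbb P(M_S(\theta)>\beta)\le2\alpha$. By Markov's inequality, with probability at least $1-4\alpha$ over $S$, the function $M_S$ has a median at most $\beta$. The guarantee for the ball classifier gives $S\subseteq B_n(r)$ with probability at least $1-\alpha$.

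When both events occur, $M_S$ is $r$-Lipschitz. By the Poincaré inequality on the sphere, its variance is at most $r^2/(n-1)$, so its mean is at most $\beta+r/\sqrt{n-1}$. Urysohn's inequality bounds $\operatorname{vrad}(S)$ by this mean. Thus
$$\operatorname{vrad}(S)\le\min\Big\{r,\ \beta+\frac r{\sqrt{n-1}}\Big\}.$$
Since $\rho/\sqrt n\to1$ and $r/\sqrt n\to0$, the right side is $(1+o(1))\ell_*$.

*Part 2.* Fix $\varepsilon>0$ with $b:=1/2+6\varepsilon<a$. Draw independent standard Gaussian vectors $G_1,\dots,G_N$ and uniform variables $V_1,\dots,V_N$ on $[0,1]$. Define the measures
$$\nu(A)=\mathbb E[f(G)\mathbf 1_A(G)],\qquad \hat\nu(A)=\frac1N\#\{i:G_i\in A,\ V_i\le f(G_i)\}.$$

We use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Section 5). For a class of events of VC dimension at most $n+1$, they state that with probability at least $1-\alpha$, the probability $P$ and empirical frequency $\hat P$ of every event in the class satisfy
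$$|\hat P-P|\le\sqrt{\xi\max\{P,\hat P\}},\qquad \xi=\frac4N\big((n+1)\log(2N+1)+\log(8/\alpha)\big).$$
The events $\{G\in A,\ V\le f(G)\}$, with $A$ a possibly degenerate half-space, form such a class. Hence, on an event of probability at least $1-\alpha$, every such $A$ satisfies
$$|\hat\nu(A)-\nu(A)|\le\sqrt{\xi\nu(A)}+\xi.$$
We work on this event.

Let $T=\varepsilon^2/\xi$. The assumption on $N$ gives $\log T\sim\log N$. Define
$$F_T(\delta)=\int\min\{L_\delta,T\}\,d\nu,\qquad \hat F(\delta)=\int\min\{L_\delta,T\}\,d\hat\nu.$$
The sets $\{L_\delta>u\}$ are half-spaces, and $\int_0^\infty\nu(L_\delta>u)\,du=F(\delta)\le1$. By the Cauchy–Schwarz inequality, for every $\delta$,
$$|\hat F(\delta)-F_T(\delta)|\le\int_0^T\Big(\sqrt{\xi\,\nu(L_\delta>u)}+\xi\Big)du\le\sqrt{\xi T}+\xi T\le2\varepsilon.$$

Put $\ell=\min\{(1-\varepsilon)\sqrt{2\log N},\,r_n(a,b)\}$, and output
$$S=\{\delta:\|\delta\|\le\ell,\ \hat F(\delta)\ge1/2+3\varepsilon\}.$$
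On $S$ we have $F\ge F_T\ge1/2+\varepsilon$. So $S\subseteq\Omega_{1/2}$, and the procedure is a certifier with error $\alpha$.

For large $n$ and $0<\|\delta\|\le\ell$,
$$F(\delta)-F_T(\delta)\le\mathbb E\big[L_\delta(G)\mathbf 1\{L_\delta(G)>T\}\big]=\Phi\Big(\frac{\|\delta\|}2-\frac{\log T}{\|\delta\|}\Big)\le\varepsilon,$$
and the difference vanishes at $\delta=0$. Hence $S\supseteq\Omega_b\cap B_n(\ell)$. If $F(0)\ge a$, Corollary 1 now gives $\operatorname{vrad}(S)\ge\ell-4/\ell$.

By Proposition 3, $\ell\to\infty$ and
$$\liminf_{n\to\infty}\frac{\ell}{\ell_*}\ge\min\left\{1-\varepsilon,\ \sqrt{1-\frac{\Phi^{-1}(1/2+6\varepsilon)}{\Phi^{-1}(a)}}\right\}.$$
Letting $\varepsilon$ tend to zero sufficiently slowly with $n$ completes the proof. ∎
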